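\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\coh}[1]{|#1\rangle_{\mathrm c}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbb I}
\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1.}\ }

\title{\bf Quantum capacity linear in the number of users for generic interferometers and Clifford unitaries via interference alignment}
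\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the transmission of quantum information over a $K$-user quantum interference channel (QIC). Our main model is a lossless $K$-mode interferometer, known to all parties, with mean photon number $N$ per sender. We fix $K\ge2$ and let $N\to\infty$, so that a link free of interference would carry about $\log N$ qubits. For Haar almost every interferometer, we show that all $K$ pairs can simultaneously send $(\frac15-o(1))\log N$ qubits in a single channel use, with vanishing error and no assistance. The constant does not depend on $K$. The common rate cannot exceed $(\frac13+o(1))\log N$ even with many channel uses. When $K=2$, or when at most half of the pairs have messages and the other senders act as helpers, we determine the capacity region to leading order: it is given by $2Q_i+Q_j\le\log N$ for $i\ne j$. When $K$ is even and classical communication is free after the transmission, the sum capacity is $(\frac K2+o(1))\log N$. The fractions $\frac15$ and $\frac13$ also bound the asymptotic common rate of most Clifford unitaries on $K$ qudits of large prime dimension. Our main tool is a method for aligning a generic matrix and its inverse at the same time.
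\end{abstract}

\section{Introduction}

In an interference channel, $K$ independent senders share a medium with $K$ receivers. The sender Alice$_i$ has a message for the receiver Charlie$_i$ alone, but her signal reaches all the receivers. For two classical users, Han and Kobayashi \cite{HK} obtained the standard inner bound by splitting each message into two parts. For many users it was long expected that each pair could get only about a $1/K$ fraction of its interference-free rate. Cadambe and Jafar \cite{CJ} overturned this with a technique called \emph{interference alignment}. On generic time-varying Gaussian channels at high power, every pair gets one half of its interference-free rate, whatever the value of $K$. Motahari et al.\ \cite{MOMK} proved the same for almost every constant channel.

Classical messages over a quantum interference channel (QIC) were studied by Fawzi et al.\ \cite{FHSSW} and Sen \cite{Sen}. For quantum messages, Chakraborty, Nema and Sen \cite{CNS} developed a quantum form of rate splitting. It gives one-shot inner bounds for the unassisted two-user QIC, in which one sender gives up rate in order to help the other. These bounds come without a converse. One would like to know how much such help can achieve, and whether quantum communication survives at all when many users interfere.

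There is good reason to doubt that it does. A classical message is unharmed when other receivers overhear it. A quantum message must be hidden from all the other receivers taken together. Consider a lossless interferometer which mixes $K$ optical modes by a unitary matrix $U$. If $U$ is Haar random, Charlie$_i$ gets on average a $1/K$ fraction of Alice$_i$'s light, and the other receivers get the rest. With probability at least $1-K2^{1-K}$, codes with Gaussian input states then have rate zero for every pair (Remark~\ref{rem:gaussian}).

In this paper we prove that a quantum analogue of the Cadambe--Jafar theorem nevertheless holds. Call $U$ \emph{generic} if its entries are algebraically independent over $\mathbb Q$, which is true for Haar almost every $U$. Let each sender have mean photon number at most $N$ per channel use. We fix $K\ge 2$ and a generic $U$ known to everyone, let $N\to\infty$, and measure the rate of pair $i$ by its \emph{degrees of freedom} $d_i=\lim Q_i/\log N$. Our results, stated precisely in Theorems~\ref{thm:oneshot}, \ref{thm:outer} and \ref{thm:dof}, are as follows.
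\begin{enumerate}
\item All $K$ pairs can achieve $d_i=1/5$ simultaneously, with one channel use and no assistance.
\item Every achievable tuple satisfies $2d_i+d_j\le1$ for $i\ne j$, even if each pair shares unlimited entanglement. So the optimal sum of the $d_i$ lies between $K/5$ and $K/3$.
\item This outer bound is the exact region when $K=2$. It is also exact for any set of at most $K/2$ pairs, the remaining senders transmitting fixed helper states. See Figure~\ref{fig:region}.
\item If $K$ is even and classical communication is free after the channel uses, the optimal sum is exactly $K/2$. It is attained with $d_i=1/2$ for all $i$.
\end{enumerate}
We also give a non-generic family of interferometers whose optimal unassisted sum is exactly $K/3$ for every $K$. In finite dimensions, Theorem~\ref{thm:clifford} proves the bounds $1/5$ and $1/3$ in the asymptotic iid setting for most Clifford unitaries on $K$ qudits of large prime dimension.

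\begin{figure}[ht]
\centering
\begin{tikzpicture}
\draw[->,thick] (0,0)--(4.2,0) node[anchor=west] {$d_i$};
\draw[->,thick] (0,0)--(0,3.8) node[anchor=east] {$d_j$};
\draw[thick] (0,3)--(2,2)--(3,0);
\draw[thick,dotted] (0,3)--(3,0);
\draw (0,3) node[anchor=east] {\footnotesize $(0,\frac12)$};
\draw (3,0) node[anchor=north] {\footnotesize $(\frac12,0)$};
\draw (2,2) node[anchor=south west] {\footnotesize $(\frac13,\frac13)$};
\end{tikzpicture}
\caption{The exact degrees of freedom region of two active pairs of a generic interferometer, for $K=2$ or $K\ge4$. The dotted line is time sharing.}
\label{fig:region}
\end{figure}

The idea behind the codes is as follows. Shifting Charlie$_k$'s output alone is the same as shifting all the inputs along the $k$th column of $U^{-1}$. Suppose that the state of every other sender is nearly invariant under her part of this shift. Then Alice$_k$ can make the shift by herself, and it leaves no trace at the other receivers. The senders obtain the invariance by superposing many shifts, and these superpositions reach the receivers through $U$ as interference. We must therefore align $U$ and $U^{-1}$ together.

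Classical alignment treats the cross gains as constants and needs the direct gains to be independent of them. Here the off-diagonal entries of $U^{-1}$ are also cross gains, and they involve the diagonal of $U$. We proceed instead by joining $U$ to an interference-free matrix along a polynomial curve. If the curve and its inverse have total degree $r$, each pair gets $1/(r+1)$ degrees of freedom. A generic matrix of any size factors as $D(\one+Z_1)(\one+Z_2)$ with $D$ diagonal and $Z_1^2=Z_2^2=0$. This gives $r=4$ for every $K$.

We do not close the gap between $1/5$ and $1/3$ when all pairs are active and $K\ge3$. Our $o(1)$ terms depend on $K$ and $U$, and we make no claim of efficiency at moderate photon numbers.

\paragraph{Related Works:} A two-user unitary QIC with one active pair is a channel with a passive helper \cite{KMWY,OMW}. Lami et al.\ \cite{LPGH} showed that a non-Gaussian helper gives a beam splitter positive quantum capacity at every nonzero transmissivity. The closest quantum work to ours is that of Wang and Jiang \cite{WJ}, applied to crosstalk in \cite{KC}. They send qudits through both ports of a beam splitter at suitable rational transmissivities using ideal GKP codes, and they ask about capacities under energy constraints. The idea of absorbing a shift into the other sender's state appears in their paper. Two-party Clifford interactions with a fixed helper state are studied in \cite{BJ,XKZFW}. The linear scaling found by Culf and Albert \cite{CA} concerns a single receiver who collects more than half of the modes.

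On the classical side, the numbers $1/2$ and $1/3$ are the secure degrees of freedom found by Xie and Ulukus \cite{XU} for one helper and for two users. In those cases our codes and converse are coherent counterparts of theirs. Their $K$-user schemes \cite{XU2} protect a message from each unintended receiver separately, which is not enough for quantum messages. We take our sets of monomials from \cite{CJ,MOMK}. The use of many digits from a fixed alphabet follows \cite{WSV,SB}. To our knowledge, neither the alignment along curves nor the linear growth of the unassisted sum capacity of a generic QIC was known before.

\section{Organisation of the Paper}

Section~\ref{sec:prelim} collects notation and standard facts, and Section~\ref{sec:defs} defines the capacities. Section~\ref{sec:one} shows how a curve of low degree yields a quantum code for a finite model of the channel. Section~\ref{sec:two} constructs the curves and proves the one-shot theorem. Section~\ref{sec:iid} contains the outer bounds, the degrees of freedom regions and the result for Clifford unitaries. Two lemmas are proved in the appendix.

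\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are to base $2$ and $[K]=\{1,\dots,K\}$. We write $H$ for the von Neumann entropy, $I(A:B)$ for the mutual information and $I(A\rangle B)=H(B)-H(AB)$ for the coherent information. The maximally entangled state is $\Phi$. For a finite set $\cX$, the space $\C^{\cX}$ has orthonormal basis $\{\ket x\}_{x\in\cX}$. Sums and differences of sets are taken elementwise. For $I,J\subseteq[K]$, $U_{IJ}$ is the corresponding submatrix of $U$, and $A_J$ is the collection of systems $A_j$ with $j\in J$.

\subsection{Bosonic Modes}

The coherent state of amplitude $\alpha\in\C$ is written $\coh\alpha$. It satisfies $\hat a\coh\alpha=\alpha\coh\alpha$, where $\hat a$ is the annihilation operator. The overlap of $\coh\alpha$ and $\coh\beta$ has modulus $e^{-|\alpha-\beta|^2/2}$. Let $\hat D(\alpha)$ be the displacement operators on a system $C$ of $m$ modes. Every state $\tau^{CX}$ satisfies, in the weak sense,
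\begin{equation}\label{eq:twirl}
\int_{\C^m}\hat D(\alpha)\,\tau^{CX}\,\hat D(\alpha)^\dagger\,\frac{d^{2m}\alpha}{\pi^m}=\one^C\otimes\tau^X .
\end{equation}
A state of $n$ modes with mean photon number at most $nN$ has entropy at most $ng(N)$, where
\[
g(N)=(N+1)\log(N+1)-N\log N=\log N+O(1).
\]

\subsection{Useful Facts}

\begin{fact}[Quantum Fano Inequality]\label{fact:fano}
If $|R|=|M|=d$ and $\bra\Phi\rho^{RM}\ket\Phi\ge1-\eps$, then
\[
\tfrac12I(R:M)_\rho\ \ge\ I(R\rangle M)_\rho\ \ge\ (1-2\eps)\log d-1 .
\]
\end{fact}

The first inequality is the Araki--Lieb inequality. The second follows by twirling $\rho$ to an isotropic state, since coherent information is convex.

\begin{fact}[Lloyd--Shor--Devetak Theorem \cite{Devetak}]\label{fact:lsd}
For a finite-dimensional channel, every rate below the coherent information of its Choi state is achievable for entanglement transmission with vanishing error.
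\end{fact}

\section{Capacities of the QIC: Definitions and Previous Work}\label{sec:defs}

A $K$-user QIC is a channel from $A_1\cdots A_K$ to $C_1\cdots C_K$. Alice$_i$ controls $A_i$ and Charlie$_i$ receives $C_i$. When the channel is used $n$ times, $A_i$ and $C_i$ denote all $n$ copies.

\begin{definition}{\bf[Entanglement Transmission Code]}
A code for $n$ uses consists of encoders $\mathcal E_i^{M_i\to A_i}$ and decoders $\mathcal D_i^{C_i\to\hat M_i}$. Start from $\bigotimes_i\Phi^{R_iM_i}$ and apply the encoders, the channel and the decoders, obtaining $\rho$. The \emph{error} is $1-\Tr[\rho\bigotimes_i\Phi^{R_i\hat M_i}]$ and the rates are $Q_i=\frac1n\log|M_i|$. A sender with $|M_i|=1$ transmits a fixed state and is called a \emph{helper}. The capacity region is the closure of the set of rate tuples achievable with error tending to $0$ as $n\to\infty$.
\end{definition}

Codes are unassisted unless we say otherwise. We consider two kinds of assistance, one at a time.
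\begin{itemize}
\item With \emph{entanglement assistance}, Alice$_i$ and Charlie$_i$ share an arbitrary finite-dimensional state, independently for each $i$.
\item With \emph{classical post-processing}, the senders may keep quantum memories. After all $n$ channel uses, the $2K$ parties may run finitely many rounds of local operations and classical communication, with discrete outcomes. There is no communication before or between the channel uses.
\end{itemize}

\begin{definition}{\bf[Interferometer and Degrees of Freedom]}
A $K\times K$ unitary matrix $U$ defines the unitary QIC
\[
\hat U\,\coh{\alpha_1}\cdots\coh{\alpha_K}=\coh{(U\alpha)_1}\cdots\coh{(U\alpha)_K}.
\]
Let $\mathcal Q(U,N)$ be its capacity region when every sender, helpers included, has mean photon number at most $nN$ over $n$ uses. The \emph{degrees of freedom region} $\mathcal R(U)$ is the set of limits $\lim_{N\to\infty}Q(N)/\log N$ with $Q(N)\in\mathcal Q(U,N)$.
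\end{definition}

The region $\mathcal R(U)$ is convex by time sharing, and it is closed under decreasing coordinates. A nonzero polynomial in the matrix entries does not vanish identically on the unitary group, so its zero set has Haar measure zero. There are countably many integer polynomials, and hence almost every $U$ is generic.

We call $U$ \emph{two-level} if $U=P+\zeta(\one-P)$, where $P$ is an orthogonal projector with no zero off-diagonal entry, $|\zeta|=1$, and $\zeta$ is transcendental over the field generated by the entries of $P$. For given $P$ this excludes only countably many $\zeta$. Taking $P_{ij}=1/K$ gives the fully symmetric multiport.

For two users, the inner bound of \cite{CNS} splits Alice's control system as $A''_0A''_1$. Bob's receiver $D$ first decodes the stream $A''_0$, after which Bob's rate is a one-shot version of $I(B''\rangle A''_0D)$. The choice of control states is left open there. The following standard argument shows that the choice of input states is the heart of the problem.

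\begin{remark}\label{rem:gaussian}
Suppose that $\eta=|U_{ii}|^2\le1/2$ and that the marginal state of $A_j$ is Gaussian for all $j\ne i$. Up to a phase, pair $i$ sees $n$ real beam splitters of transmissivity $\eta$, whose other ports are in a Gaussian state. That state is a mixture of displacements of $V\ket0$, where $V$ is a Gaussian unitary without displacement. Now $V\otimes V$ commutes with the beam splitters. So the channel consists of $V^\dagger$, then $n$ pure-loss channels, then $V$ and a random displacement. Pure loss with $\eta\le1/2$ is antidegradable \cite{WPG}, so Fact~\ref{fact:fano} forces $Q_i=0$. For Haar random $U$ we have $\Pr[\eta>1/2]=2^{1-K}$.
\end{remark}

\section{Quantum Interference Alignment I}\label{sec:one}

In this section we replace coherent states by exactly orthogonal labels, and construct codes for the resulting finite channel.

\subsection{Schemes and Deformations}

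\begin{definition}{\bf[Scheme]}\label{def:scheme}
Let $T$ be an invertible $K\times K$ matrix over a field $F$, let $\mathcal V$ be an $F$-vector space and let $\emptyset\ne I\subseteq[K]$. A \emph{$(d,w,\eps)$ scheme for $(T,I)$ in $\mathcal V$} consists of:
\begin{enumerate}
\item Finite sets $\cX_1,\dots,\cX_K\subseteq\cA\subseteq\mathcal V$ with $\sum_jT_{ij}\cX_j\subseteq\cA$ for all $i$, and $|\cA-\cA|\le w$.
\item A code with error at most $\eps$ for one use of the isometric QIC
\[
V_T:\ \bigotimes_j\C^{\cX_j}\to(\C^{\cA})^{\otimes K},\qquad \ket x\mapsto\ket{Tx},
\]
in which $|M_i|=d$ for $i\in I$ and the other senders are helpers.
\end{enumerate}
\end{definition}

An $F$-linear map which is injective on $\cA$ only relabels basis vectors. It therefore carries a scheme to a scheme with the same parameters.

\begin{definition}{\bf[Deformation]}\label{def:deform}
Let $T\in GL_K(\C)$ and $\emptyset\ne I\subseteq[K]$. A \emph{deformation} of $(T,I)$ consists of a $K\times K$ matrix $T(z)$, a matrix $G(z)$ with rows indexed by $[K]$ and columns by $I$, and a scalar $q(z)$, all over $\C[z]$, such that:
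\begin{enumerate}
\item[(D1)] $T(1)=T$, and every integer polynomial that vanishes at the entries of $T$ also vanishes at the entries of $T(z)$.
\item[(D2)] $T_{ij}(0)=0$ whenever $i\in I$ and $j\ne i$.
\item[(D3)] $(T(z)G(z))_{ik}=q(z)\delta_{ik}$ for all $i\in[K]$ and $k\in I$, and $q(0)=1$.
\end{enumerate}
Its \emph{degree} is $\deg T(z)+\deg G(z)$.
\end{definition}

If the entries of $T$ are algebraically independent, the second part of (D1) is automatic. The main technical statement of this section is the following.

\begin{proposition}\label{prop:align}
Let $T\in GL_K(\C)$ and let $F\subset\C$ be the field generated by its entries. Suppose that $(T,I)$ has a deformation of degree at most $r$. Then for every $\eps\in(0,1)$ there is a $(d,w,\eps)$ scheme for $(T,I)$ in $F$ with
\[
\log d\ge\frac1\eps\qquad\text{and}\qquad\log d\ge\frac{1-\eps}{r+1}\log w .
\]
\end{proposition}

\subsection{Proof of Proposition \ref{prop:align}}

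\begin{proof}
We build the scheme out of polynomials in $z$ and then move it into $F$.

\step{Changing the Scalars} By (D1), the assignment $T_{ij}\mapsto T_{ij}(z)$ defines a homomorphism from the ring generated by the entries of $T$ to $\C[z]$. It is injective, because evaluation at $z=1$ undoes it. So it extends to a field embedding $\iota:F\to\C(z)$. Make $\C(z)$ an $F$-vector space by letting $f\in F$ act as multiplication by $\iota(f)$. On this space the matrix $T$ acts as $T(z)$.

It suffices to construct a scheme in $\C(z)$. Indeed $F$ is infinite and $\cA$ is finite, so some $F$-linear functional on the span of $\cA$ is injective on $\cA$. This functional moves the scheme into $F$.

\step{The Alphabets} Let $t_1,\dots,t_\nu\in\C$ be all the coefficients of the entries of $T(z)$ and $G(z)$. Let $\Gamma_e\subset\C$ be the additive group generated by the monomials in the $t$'s of degree at most $e$. It is a free abelian group whose rank satisfies $1\le\rho_e\le(e+1)^\nu$. Since $\rho_e$ does not grow exponentially, we can fix $e$ with
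\begin{equation}\label{eq:folner}
\rho_{e+2}\le(1+\eps)\rho_e .
\end{equation}
Fix $\Z$-bases of $\Gamma_e$ and $\Gamma_{e+2}$. Let $B_L\subset\Gamma_e$ be the box of elements with all coordinates in $\{0,\dots,L-1\}$. Fix an integer $b\ge2K^2\rho_e/\eps$. The integer $L$ will be chosen last.

\step{The Encoders} For $k\in I$ the message basis is labelled by $m_k\in B_L$, so $d=L^{\rho_e}$. For $k\in I$ and $j\in[K]\setminus\{k\}$, let $u_{jk}$ be independent random variables, uniform on $B_{bL}$. Put
\[
s_j=\sum_{k\in I\setminus\{j\}}G_{jk}(z)\,u_{jk}\ \in\C[z],
\]
and let $P_j$ be the distribution of $s_j$. The $s_j$ are independent, so $s=(s_j)_j$ has distribution $P=\prod_jP_j$. Alice$_j$ uses the encoder
\begin{equation}\label{eq:enc}
\ket{m_j}\longmapsto\sum_{s_j}\sqrt{P_j(s_j)}\;\ket{G_{jj}(z)m_j+s_j}.
\end{equation}
For a helper the term $G_{jj}(z)m_j$ is omitted. Let $\cX_j$ be the set of labels $x_j$ that occur in \eqref{eq:enc}.

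By (D2) and (D3), $T_{ii}(0)G_{ik}(0)=\delta_{ik}$ for $i,k\in I$. Hence the output $y=T(z)x$ satisfies
\begin{equation}\label{eq:read}
y_i(0)=T_{ii}(0)\,x_i(0)=m_i\qquad(i\in I).
\end{equation}
In particular $x_i$ determines $m_i$, so \eqref{eq:enc} is an isometry.

\step{The Decoders} For $i\in I$, Charlie$_i$ applies the isometry
\[
\ket{y_i}\longmapsto\ket{y_i(0)}^{\hat M_i}\,\ket{y_i-q(z)\,y_i(0)}
\]
on the labels with $y_i(0)\in B_L$, and acts arbitrarily on the other labels, which do not occur. Put $o_j(m)=\sum_{k\in I\setminus\{j\}}G_{jk}(z)m_k$. The input is $x=G(z)m+s-o(m)$. So by (D3),
\[
y=q(z)\,m+T(z)\big(s-o(m)\big),
\]
where $m$ is padded with zeros outside $I$. Together with \eqref{eq:read}, this shows that encoding, transmission and decoding act as
\[
\ket m\longmapsto\ket m\,\ket{\xi_m},\qquad
\ket{\xi_m}=\sum_s\sqrt{P(s)}\;\ket{T(z)(s-o(m))}.
\]

\step{The Decoupling Step} We show that $\xi_m$ hardly depends on $m$. The matrix $T(z)$ is injective, since $\det T(1)\ne0$. Therefore
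\[
\langle\xi_0|\xi_m\rangle=\sum_v\sqrt{\Pr[s=v]\,\Pr[s-o(m)=v]} .
\]
The variables $s$ and $s-o(m)$ are the images of $(u_{jk})$ and $(u_{jk}-m_k)$ under one and the same map. By Cauchy--Schwarz, applying a map can only increase the overlap of two distributions. The uniform distributions on $B_{bL}$ and $B_{bL}-m_k$ have overlap at least $(1-1/b)^{\rho_e}$. There are fewer than $K^2$ variables $u_{jk}$, so
\[
\langle\xi_0|\xi_m\rangle\ge1-K^2\rho_e/b\ge1-\eps/2\qquad\text{for all }m .
\]
With maximally entangled messages, the final pure state thus has overlap at least $1-\eps/2$ with $\bigotimes_i\ket\Phi\otimes\ket{\xi_0}$. The error is at most $\eps$.

\step{Counting} Every input $x_j$ and every output $y_i$, for $i,j\in[K]$, is a polynomial of degree at most $r$ with coefficients in $\Gamma_{e+2}$. The coordinates of these coefficients are fixed integer linear functions of the coordinates of $m$ and $u$. So they are at most $cL$ in absolute value, for an integer $c$ independent of $L$. Let $\cA$ be the set of all polynomials obeying these bounds. Then
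\[
|\cA-\cA|\le w:=(4cL+1)^{(r+1)\rho_{e+2}} .
\]
As $L\to\infty$ we have $d\to\infty$, and by \eqref{eq:folner},
\[
\frac{\log d}{\log w}\to\frac{\rho_e}{(r+1)\rho_{e+2}}>\frac{1-\eps}{r+1}.
\]
A large enough $L$ completes the proof.
\end{proof}

\subsection{Receivers Who Exchange Classical Messages}

If the receivers can talk, the inverse matrix need not be aligned. The interference can be measured away, as in the quantum network codes of Kobayashi et al.\ \cite{KLNR}.

\begin{proposition}\label{prop:cc}
Let the entries of $T$ be algebraically independent and let $F$ be the field they generate. Allow the decoders one round of classical communication. Then for every $\eps\in(0,1)$ there is a $(d,w,0)$ scheme for $(T,[K])$ in $F$ with $d\ge2$ and $\log d\ge\frac{1-\eps}2\log w$.
\end{proposition}

\begin{proof}
Put $Y=T-\one$ and $T(z)=\one+zY$. Change the scalars as in the previous proof, and define $\Gamma_e$ and $B_L$ from the coefficients of $T(z)$. Alice$_j$ sends $\ket{m_j}$ with $m_j\in B_L$. Charlie$_i$ receives $\ket{m_i+zv_i}$, where $v_i=\sum_jY_{ij}m_j\in\Gamma_{e+1}$, and splits it into $\ket{m_i}\ket{v_i}$.

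For a large integer $h$, the possible values of $v_i$ are distinct in the finite group $\Gamma_{e+1}/h\Gamma_{e+1}$. Charlie$_i$ measures his second register in the Fourier basis of this group and announces the resulting character $\chi_i$. Up to normalisation, this multiplies $\ket m$ by
\[
\prod_i\overline{\chi_i(v_i)}=\prod_j\Big(\prod_i\overline{\chi_i(Y_{ij}m_j)}\Big).
\]
The $j$th factor depends only on $m_j$, and Charlie$_j$ removes it by a diagonal unitary. There is no error. The counting step applies with $r=1$.
\end{proof}

\subsection{Outer Codes}

A small constant error can be removed at a small cost in rate.

\begin{lemma}{\bf[Outer Coding]}\label{lem:outer}
Suppose that one use of a QIC admits a code with error at most $\eps$, in which $|M_i|=d$ for $i\in I$ and the other senders are helpers. Let $0\le Q<(1-2\eps)\log d-1$. By concatenating outer codes with $\ell$ copies of this code, each pair in $I$ can send $\lfloor\ell Q\rfloor$ qubits, with error tending to $0$ as $\ell\to\infty$.
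\end{lemma}

\begin{proof}
In each copy, let each active sender apply an independent uniformly random generalised Pauli operator to $M_i$, and let her receiver undo it on $\hat M_i$. Averaged over these choices, the inputs of the pairs other than $i$ are maximally mixed, whatever outer codes they use. So pair $i$ sees $\ell$ independent uses of one fixed channel, whose entanglement fidelity is at least $1-\eps$. Facts~\ref{fact:fano} and \ref{fact:lsd} give this pair an outer code of rate $Q$ with vanishing average error. Fix a choice of Pauli operators for which the sum of the errors of the pairs is at most its average. The joint error is at most this sum, because the projectors $\Phi^{R_i\hat M_i}$ commute.
\end{proof}

\section{Quantum Interference Alignment II}\label{sec:two}

We now apply these tools to interferometers.

\begin{theorem}\label{thm:oneshot}
Fix $K\ge2$ and a $K\times K$ unitary $U$. In each case below, as $N\to\infty$, there are codes for a single use of $\hat U$ with error $o(1)$, in which every pair in $I$ sends $(\beta-o(1))\log N$ qubits and the other senders are helpers.
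\begin{enumerate}
\item[(a)] $U$ is generic, $I=[K]$ and $\beta=1/5$.
\item[(b)] $U$ is generic, $|I|\le K/2$ or $K=2$, and $\beta=1/3$.
\item[(c)] $U$ is generic, $|I|=1$ and $\beta=1/2$.
\item[(d)] $U$ is two-level, $I=[K]$ and $\beta=1/3$.
\item[(e)] $U$ is generic, $I=[K]$, $\beta=1/2$, and the receivers exchange one round of classical messages.
\end{enumerate}
The codes in (a)--(d) are unassisted. Every encoder has mean output photon number at most $N$ on every input state.
\end{theorem}

\subsection{Deformations of Low Degree}

The next lemma combines two classical topics in linear algebra: products of unipotent matrices of index two \cite{WW}, and the multiplicative inverse eigenvalue problem \cite{Friedland}. We include a direct proof.

\begin{lemma}{\bf[Factorisation]}\label{lem:factor}
\begin{enumerate}
\item If the entries of $T\in GL_K(\C)$ are algebraically independent, then $T=D(\one+Z_1)(\one+Z_2)$ with $D$ diagonal and $Z_1^2=Z_2^2=0$.
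\item If $T\in Sp_{2K}(\C)$ has distinct eigenvalues, then $T=(\one+Z_1)(\one+Z_2)$, where $Z_1^2=Z_2^2=0$ and $\one+zZ_1$, $\one+zZ_2$ are symplectic for all $z\in\C$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\lambda\ne0,\pm1$, the matrix $\diag(\lambda,\lambda^{-1})$ is similar to
\begin{equation}\label{eq:sl2}
\begin{pmatrix}1&\lambda+\lambda^{-1}-2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\1&1\end{pmatrix},
\end{equation}
since the two have the same trace and determinant.

For part 1, let $\Lambda=\diag(2,\frac12,3,\frac13,\dots)$, with last entry $1$ if $K$ is odd. By \eqref{eq:sl2}, every conjugate of $\Lambda$ has the form $(\one+Z_1)(\one+Z_2)$ with $Z_1^2=Z_2^2=0$. Consider the map $(D,X)\mapsto DX\Lambda X^{-1}$, with $D$ diagonal and $X$ invertible. Its differential at $(\one,\one)$ is
\[
(D',X')\longmapsto D'\Lambda+X'\Lambda-\Lambda X' .
\]
The first term gives every diagonal matrix. The commutator gives every matrix with zero diagonal, since the entries of $\Lambda$ are distinct. So the differential is onto, and the image of the map contains an open set. In particular it contains a matrix $T'$ with algebraically independent entries. Some field automorphism of $\C$ takes $T'$ to $T$ entrywise. Applying it to the factorisation of $T'$ gives one of $T$.

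For part 2, the eigenvalues come in pairs $\lambda,\lambda^{-1}$ with $\lambda\ne\pm1$. The corresponding pairs of eigenvectors span mutually orthogonal symplectic planes. Apply \eqref{eq:sl2} in each plane. The matrices $\one+zZ_1$ and $\one+zZ_2$ have determinant one on each plane, so they are symplectic.
\end{proof}

\begin{proposition}\label{prop:curves}
In cases (a), (b), (c) and (d) of Theorem~\ref{thm:oneshot}, $(U,I)$ has a deformation of degree at most $4$, $2$, $1$ and $2$ respectively.
\end{proposition}

\begin{proof}
Let $h_i$ be the $i$th row of $U$ and $e_i$ the $i$th standard row vector.

\step{Case (a)} Factor $U$ by Lemma~\ref{lem:factor}. Take $q=1$ and
\[
T(z)=D(\one+zZ_1)(\one+zZ_2),\qquad G(z)=(\one-zZ_2)(\one-zZ_1)D^{-1}.
\]

\step{Case (b)} Let $|I|\le K/2$. Since $U$ is generic, $U_{II^c}$ has rank $|I|$. So the $2|I|$ row vectors $h_i$ and $h_i-e_i$, for $i\in I$, are linearly independent. Define $Z$ by $h_iZ=h_i-e_i$ and $(h_i-e_i)Z=0$, with $Z$ vanishing on a complement of their span. Then $Z^2=0$. Put
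\[
T(z)=U\big(\one-(1-z)Z\big),\qquad\text{so that}\qquad T(z)^{-1}=\big(\one+(1-z)Z\big)U^{-1}.
\]
For $i\in I$, row $i$ of $T(0)$ is $e_i$. Take $q=1$, and let $G(z)$ consist of the columns of $T(z)^{-1}$ indexed by $I$.

If $K=2$ and $I=\{1,2\}$, take $T(z)=(1-z)\one+zU$, let $G(z)$ be its adjugate, and let $q(z)=\det T(z)$.

\step{Case (c)} Let $I=\{i\}$ and let $G$ be the $i$th column of $U^{-1}$, independent of $z$. Its $i$th entry $G_i$ is nonzero because $U$ is generic. Obtain $T(z)$ from $U$ by replacing row $i$ with $zh_i+(1-z)e_i/G_i$. Then (D2) holds, and (D3) holds with $q=1$.

\step{Case (d)} Put $q(z)=1+z(\zeta-1)$ and
\[
T(z)=P+q(z)(\one-P),\qquad G(z)=q(z)P+\one-P .
\]
Then $T(0)=\one$, $T(1)=U$ and $T(z)G(z)=q(z)\one$. Since $\zeta$ is transcendental over the entries of $P$, any integer relation among the entries of $U$ holds identically in $\zeta$. This gives (D1).
\end{proof}

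The matrices $T(z)$ need not be unitary. They serve only to choose the amplitudes that are sent through the actual channel.

\subsection{From Labels to Coherent States}

\begin{lemma}{\bf[Simulation]}\label{lem:sim}
Let $\cX_j\subseteq\cA\subset\C$ and $w$ be as in Definition~\ref{def:scheme}, with $T=U$ unitary and $|\cA|\ge2$. As $N\to\infty$, one use of $\hat U$ with local encoders and decoders simulates
\[
\ell=(1-o(1))\frac{\log N}{\log w}
\]
uses of $V_U$, with error $o(1)$ in diamond norm. The encoders have mean output photon number at most $N$ on every input state.
\end{lemma}

\begin{proof}
Let $\delta$ be the least distance between two points of $\cA$. Choose $\gamma_1,\dots,\gamma_\ell$ independently and uniformly from the disc of radius $\varrho=2\ell w^{\ell/2}/\delta$ about $0$, and write $\gamma\cdot x=\sum_t\gamma_tx_t$. Let $\Delta\in(\cA-\cA)^\ell$ have a nonzero entry $\Delta_t$. Conditioning on all the multipliers except $\gamma_t$ gives
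\[
\Pr\big[|\gamma\cdot\Delta|<\ell\big]\le\frac{\ell^2}{\varrho^2\delta^2}=\frac1{4w^{\ell}} .
\]
By a union bound we can fix $\gamma$ so that the points $\gamma\cdot x$, for $x\in\cA^\ell$, are at mutual distance at least $\ell$. They satisfy $|\gamma\cdot x|^2=O(\ell^4w^\ell)$.

Define a linear map $E$ from $\C^{\cA^\ell}$ to one mode by $E\ket x=\coh{\gamma\cdot x}$. Bounding the row sums of the Gram matrix gives
\[
\|E^\dagger E-\one\|\le|\cA|^\ell e^{-\ell^2/2}\to0 .
\]
So $\tilde E=E(E^\dagger E)^{-1/2}$ is an isometry for large $\ell$, and $\|\tilde E-E\|\to0$. The map $x\mapsto\gamma\cdot x$ is linear, and therefore
\[
\hat U\,E^{\otimes K}=E^{\otimes K}\,V_U^{\otimes\ell}\qquad\text{on }\bigotimes_j\C^{\cX_j^\ell}.
\]
The same identity holds for $\tilde E$ up to $o(1)$ in operator norm. Let each sender apply $\tilde E$, and let each receiver apply a channel that inverts $\tilde E$ on its range. This is the required simulation.

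Finally $\hat aE=E\diag(\gamma\cdot x)$, so $\|\hat a\tilde E\|^2\le c\,\ell^4w^\ell$ for a constant $c$ and all large $\ell$. Take the largest $\ell$ with $c\,\ell^4w^\ell\le N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oneshot}}

\begin{proof}
In cases (a)--(d), Proposition~\ref{prop:curves} gives a deformation of degree at most $r$, where $\beta=1/(r+1)$. Fix $\eps\in(0,1/5)$ and take the scheme of Proposition~\ref{prop:align}. Since $\log d\ge1/\eps$, Lemma~\ref{lem:outer} applies with $Q=(1-4\eps)\log d$. Run the resulting code on the $\ell$ simulated uses provided by Lemma~\ref{lem:sim}. The error tends to $0$ as $N\to\infty$, and each pair in $I$ sends
\[
\lfloor\ell Q\rfloor\ge(1-5\eps-o(1))\,\beta\log N
\]
qubits. Letting $\eps$ tend to $0$ slowly enough with $N$ proves the claim. For (e), run $\ell$ copies of the zero-error scheme of Proposition~\ref{prop:cc} on the simulated uses.
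\end{proof}

\begin{remark}
The codes tolerate weak loss. Suppose that each output mode passes through a pure-loss channel of transmissivity $\tau$. The purified output has overlap $\langle\tau^{\hat n/2}\rangle\ge\tau^{KN/2}$ with the lossless one, where $\hat n$ is the total photon number. So Theorem~\ref{thm:oneshot} remains true if $(1-\tau)N\to0$.
\end{remark}

\section{Asymptotic IID Analysis}\label{sec:iid}

\subsection{Outer Bounds}

The outer bounds hold at every photon number and do not need $U$ to be generic.

\begin{theorem}\label{thm:outer}
Let $U$ be a $K\times K$ unitary with $K\ge 2$, and let $N>0$.
\begin{enumerate}
\item If $i\ne j$ and $U_{ij}\ne0$, every rate tuple achievable with or without entanglement assistance satisfies
\[
2Q_i+Q_j\le g(N)-2\log|U_{ij}| .
\]
\item Let $I,J\subset[K]$ be disjoint sets of size $\lfloor K/2\rfloor$ with $U_{IJ}$ invertible. Every rate tuple achievable with classical post-processing satisfies
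\[
\sum_iQ_i\le\lceil K/2\rceil\,g(N)-\log|\det U_{IJ}| .
\]
\end{enumerate}
\end{theorem}

Both parts use the following lemma, which says that the entropy of interfering senders reaches the receivers. It is a conditional entropy gain bound, closely related to \cite{Holevo,DPT}. Its proof is in the appendix.

\begin{lemma}{\bf[Entropy Transfer]}\label{lem:entropy}
Let $|I|=|J|$ with $U_{IJ}$ invertible. Apply $n$ uses of $\hat U$ to $\rho^{A_J}\otimes\sigma^{A_{J^c}X}$, where $H(A_J)$ and $H(X)$ are finite. Then
\[
H(C_IX)\ge H(A_J)+H(X)+2n\log|\det U_{IJ}| .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:outer}]
Consider a code for $n$ uses with error $\eps$, and put $k_i=(1-2\eps)\log|M_i|-1$. Displacing the inputs to have zero mean changes no entropy and increases no input photon number. For independent inputs of zero mean, the photon number of $C_i$ is an average of those of the $A_j$, with weights $|U_{ij}|^2$. Hence
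\begin{equation}\label{eq:maxent}
H(A_i)\le ng(N)\qquad\text{and}\qquad H(C_i)\le ng(N).
\end{equation}

\step{Part 1} Let $B_i$ be Charlie$_i$'s part of the shared state and let $X_i=R_iB_i$. The systems $R_i$ and $B_i$ are independent. By Fact~\ref{fact:fano} and data processing,
\[
2k_i\le I(R_i:C_iB_i)=I(R_i:C_i|B_i)\le I(X_i:C_i).
\]
Apply Lemma~\ref{lem:entropy} with $I=\{i\}$, $J=\{j\}$ and $X=X_i$. With \eqref{eq:maxent} this gives
\[
2k_i\le ng(N)-H(A_j)-2n\log|U_{ij}| .
\]
On the other hand, $2k_j\le I(X_j:C_j)\le I(X_j:A_j)\le2H(A_j)$. So $2k_i+k_j\le ng(N)-2n\log|U_{ij}|$. Divide by $n$ and let $n\to\infty$, $\eps\to0$.

\step{Part 2: A Monotone} Let $F_i$ purify $A_i$. It consists of $R_i$, Alice$_i$'s memory and the environment of her encoder. After the channel uses, the $2K$ parties $F_i$, $C_i$ share a pure state. Refine the post-processing so that each step is a local measurement with one Kraus operator per outcome, all outcomes are announced and nothing is discarded. Given the transcript, the state is then always pure. We keep the names $F_i$, $C_i$ for the parties' current systems, and define
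\[
\mu=\sum_{i=1}^K\big(H(F_i)+H(C_i)\big)-H(F_IC_I).
\]

We claim that $\mu$ does not increase on average. Suppose that a party $P$ measures, and let $\bar P$ be all the other parties. Let $Y$ be whichever of $F_IC_I$ and $F_{I^c}C_{I^c}$ does not contain $P$. By purity,
\[
\mu=\big(H(\bar P)-H(Y)\big)+\sum_{P'\ne P}H(P').
\]
Since $Y$ is part of $\bar P$, the first term is a conditional entropy. So every term is a concave function of the state of $\bar P$. The measurement leaves the average of that state unchanged, which proves the claim. All the entropies have finite expectation, by \eqref{eq:maxent} and concavity.

\step{Part 2: Its Initial and Final Values} Initially $H(F_i)=H(A_i)$. Lemma~\ref{lem:entropy} with $X=F_I$ gives
\[
H(F_IC_I)\ge\sum_{i\in I\cup J}H(A_i)+2n\log|\det U_{IJ}| .
\]
By \eqref{eq:maxent}, the initial value of $\mu$ is thus at most
\[
\big(2K-2\lfloor K/2\rfloor\big)\,ng(N)-2n\log|\det U_{IJ}| .
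\]
At the end, subadditivity and data processing give
\[
\mu\ge\sum_iI(F_i:C_i)\ge\sum_iI(R_i:\hat M_i)
\]
for every transcript. The bound in Fact~\ref{fact:fano} is affine in the error, so the expected final value of $\mu$ is at least $2\sum_ik_i$. Comparing the two values and dividing by $2n$ completes the proof.
\end{proof}

\subsection{The Degrees of Freedom Region}

Let $\mathcal P=\{d\in\mathbb R_{\ge0}^K:\ 2d_i+d_j\le1\text{ for all }i\ne j\}$.

\begin{theorem}\label{thm:dof}
Let $K\ge2$.
\begin{enumerate}
\item For generic $U$ we have $\frac35\mathcal P\subseteq\mathcal R(U)\subseteq\mathcal P$. The largest achievable $\sum_id_i$ lies between $K/5$ and $K/3$.
\item For generic $U$, a tuple with at most $K/2$ nonzero coordinates lies in $\mathcal R(U)$ if and only if it lies in $\mathcal P$. If $K=2$ then $\mathcal R(U)=\mathcal P$.
\item For two-level $U$, the largest achievable $\sum_id_i$ is $K/3$.
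\item For generic $U$ with classical post-processing, the largest achievable $\sum_id_i$ lies between $K/2$ and $\lceil K/2\rceil$. It equals $K/2$ when $K$ is even.
\end{enumerate}
Parts 1--3 also hold with entanglement assistance.
\end{theorem}

\begin{proof}
No minor of a generic $U$ vanishes, and no off-diagonal entry of a two-level $U$ vanishes. So Theorem~\ref{thm:outer} gives all the outer bounds. Summing $2d_i+d_{i+1}\le1$ cyclically shows that $\sum_id_i\le K/3$ on $\mathcal P$.

Let $\mathbf 1_I$ be the indicator vector of $I$. For each $N$, apply Lemma~\ref{lem:outer} to the one-shot codes of Theorem~\ref{thm:oneshot}. The photon constraint is preserved, because it holds for every input state. Hence the tuple $\beta\mathbf 1_I$ is achievable in each of the five cases. This proves parts 3 and 4.

Now let $d\in\mathcal P$ have support $I$, and number the pairs so that $d_1\ge d_2\ge\cdots$. Coordinatewise,
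\[
d\le2(d_1-d_2)\cdot\tfrac12\mathbf 1_{\{1\}}+3d_2\cdot\tfrac13\mathbf 1_I .
\]
The two weights add up to $2d_1+d_2\le1$. Time sharing between cases (b) and (c) proves part 2. Multiplying the inequality by $3/5$ and using cases (a) and (c) proves part 1.
\end{proof}

\subsection{Random Clifford Unitaries}

Let $p$ be an odd prime, and let each $A_i$ and $C_i$ be a qudit of dimension $p$. The Weyl operators $W(v)$, for $v\in\F_p^{2K}$, are tensor products over the qudits, and qudit $i$ corresponds to coordinates $i$ and $K+i$. They satisfy $W(u)W(v)=\omega^{[u,v]/2}W(u+v)$, where $\omega$ is a primitive $p$th root of unity and $[\cdot,\cdot]$ is the symplectic form. Up to a phase, every Clifford unitary is uniquely of the form $W(u)U_S$, where $S\in Sp_{2K}(\F_p)$ and $U_SW(v)U_S^\dagger=W(Sv)$. The receivers can undo $W(u)$ locally, so we ignore it. Let $S_{[ij]}$ be the $2\times2$ block of $S$ from qudit $j$ to qudit $i$.

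\begin{theorem}\label{thm:clifford}
Fix $K\ge2$ and $\delta\in(0,1/5)$. There is a constant $c$ such that, for every sufficiently large prime $p$, the following holds for all but a fraction $c/p$ of the Clifford unitaries on $K$ qudits of dimension $p$.
\begin{enumerate}
\item The rates $Q_1=\dots=Q_K=(\frac15-\delta)\log p$ are achievable without assistance.
\item Every rate tuple achievable with or without entanglement assistance satisfies $2Q_i+Q_j\le\log p$ for all $i\ne j$.
\end{enumerate}
\end{theorem}

We first turn $U_S$ into a linear map on labels. The proof, given in the appendix, uses the Clifford-invariant states of self-dual codes (see \cite{GNW}).

\begin{lemma}{\bf[Four Copies]}\label{lem:four}
After a change of basis which is local to each party, $U_S^{\otimes4}$ acts up to a global phase as $\ket u\ket v\mapsto\ket{Su}\ket{Sv}$, for $u,v\in\F_p^{2K}$. Pair $i$ holds coordinates $i$ and $K+i$ of both vectors.
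\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:clifford}]
We construct one scheme in characteristic zero and reduce it modulo $p$.

\step{A Generic Symplectic Matrix} Over any field, a symplectic matrix with invertible upper left $K\times K$ block can be written uniquely as
\[
\sigma(a)=\begin{pmatrix}\one&0\\Y&\one\end{pmatrix}\begin{pmatrix}X&0\\0&(X^{-1})^{\mathsf T}\end{pmatrix}\begin{pmatrix}\one&Y'\\0&\one\end{pmatrix},
\]
with $X$ invertible and $Y,Y'$ symmetric. Here $a$ lists the $2K^2+K$ free entries. Choose $a$ to be algebraically independent complex numbers and put $T=\sigma(a)$. An integer polynomial vanishing at $T$ vanishes on the whole image of $\sigma$, which is dense in $Sp_{2K}(\C)$. So it vanishes on $Sp_{2K}(\C)$.

It follows that $T$ has distinct eigenvalues, since some symplectic matrix does. Likewise each block $T_{[ij]}$ with $i\ne j$ is invertible, since this is true for the swap of qudits $i$ and $j$. It also follows that the symplectic curve $(\one+zZ_1)(\one+zZ_2)$ from Lemma~\ref{lem:factor} satisfies (D1). With its inverse and $q=1$, this curve is a deformation of $(T,[2K])$ of degree at most $4$.

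Fix $\eps\in(0,1/5)$. Proposition~\ref{prop:align} gives a $(d,w,\eps)$ scheme for $2K$ virtual pairs, one for each coordinate. After multiplying by a common denominator, we may assume that $\cA\subset\Z[a]$.

\step{Reduction Modulo $p$} Let $f\in\Z[a]$ be the product of $\det X$, the nonzero elements of $\cA-\cA$, and the numerators of the $\det T_{[ij]}$ for $i\ne j$. This is a nonzero polynomial that does not depend on $p$. For large $p$, the Schwartz--Zippel lemma gives at least $(1-\deg f/p)\,p^{2K^2+K}$ points $a'$ over $\F_p$ with $f(a')\ne0$. Also $|Sp_{2K}(\F_p)|\le p^{2K^2+K}$. So the matrices $S=\sigma(a')$ make up all but a fraction $\deg f/p$ of the group.

Fix such an $S$. Evaluation at $a'$ is a ring homomorphism $\Z[a,1/\det X]\to\F_p$ which takes $T$ to $S$ and is injective on $\cA$. It turns our scheme into a scheme for $(S,[2K])$ in $\F_p$, with the same parameters.

\step{Achievability} Let $\ell=\lfloor\log p/\log w\rfloor$. There are fewer than $p$ nonzero vectors in $(\cA-\cA)^\ell$, and each is orthogonal to a uniform $\gamma\in\F_p^\ell$ with probability $1/p$. So for some $\gamma$, the linear map $x\mapsto\gamma\cdot x$ is injective on $\cA^\ell$. One use of $\ket v\mapsto\ket{Sv}$ therefore simulates $\ell$ uses of the channel of the scheme exactly.

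By Lemma~\ref{lem:four}, four uses of $U_S$ give $2\ell$ such uses, and each real pair plays two virtual pairs. By Lemma~\ref{lem:outer}, each real pair achieves the rate
\[
\ell\,(1-4\eps)\log d\ \ge\ \tfrac15(1-5\eps)(\log p-\log w)
\]
per use of $U_S$. Taking $\eps=\delta/2$ and $p$ large proves part 1.

\step{Converse} Conjugating the input $A_j$ by $W(v)$ conjugates the output $C_i$ by $W(S_{[ij]}v)$, and $S_{[ij]}$ is invertible. Fix a state $\sigma$ of the other inputs and a reference $X$, and let $\mathcal T$ be the resulting channel from $A_j$ to $C_iX$ over $n$ uses. Averaging over Weyl operators shows that $\mathcal T(\one)=\one\otimes\sigma^X$. Monotonicity of relative entropy then gives $H(C_iX)\ge H(A_j)+H(X)$. Now repeat part 1 of the proof of Theorem~\ref{thm:outer}, using $H(C_i)\le n\log p$.
\end{proof}

\begin{remark}
Stabiliser codes achieve nothing on these channels, by the argument of Bu and Jaffe \cite{BJ}. Suppose that the state of $A_j$ is the normalised projector of a stabiliser code. Its characteristic function is supported on an isotropic subspace. An invertible $2\times2$ block multiplies the symplectic form by a nonzero scalar. So for $i\ne j$, the characteristic function of $C_i$ is also supported on a fixed isotropic subspace, whatever Alice$_i$ sends. All of Charlie$_i$'s possible states then commute, and $Q_i=0$.
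\end{remark}

\begin{remark}
The converse also bears on rate splitting. Take $K=2$, a Clifford unitary with four invertible blocks, maximally entangled control states and $A''_0=A''$ in the notation of \cite{CNS}. The systems $A''D$ and $C$ are each maximally mixed, so $I(B''\rangle A''_0D)=\log p$. This is twice the largest rate that the converse allows for Bob. Hence the requirement that $D$ can decode the stream $A''_0$ cannot be dropped. It appears in the one-shot theorem of \cite{CNS}, and should be read into the iid statement there as well.
\end{remark}

\section{Conclusion}

We have shown that a generic interferometer at large photon number, and a typical Clifford unitary in large prime dimension, leave each of $K$ pairs a constant fraction of the interference-free quantum rate. For generic interferometers we found the exact degrees of freedom when $K=2$ or at most half the pairs are active. We also found the exact sum for even $K$ with classical post-processing.

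The optimal common fraction for $K\ge3$ active unassisted pairs lies in $[1/5,1/3]$ and remains open. Two-level interferometers attain $1/3$, so a better outer bound must use more than the fact that every sender reaches every receiver. It would also be interesting to treat uniformly random Clifford unitaries with many qubits per user. There the blocks of the symplectic matrix do not commute, and our sets of monomials no longer grow polynomially.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
Fix $\sigma$, and let $\mathcal T$ be the resulting channel from $A_J$ to $C_IX$. Put $m=n|J|$ and $\kappa=|\det U_{IJ}|^{-2n}$. Displacing the input of $\mathcal T$ by $\alpha\in\C^m$ displaces $C_I$ by $U_{IJ}\alpha$, where $U_{IJ}$ acts on each channel use. Let $\phi$ be any positive trace class operator on $C_IX$. The resolution of the identity into coherent states, a change of variables and \eqref{eq:twirl} give
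\[
\Tr\mathcal T^\dagger(\phi)=\int\Tr\big[\phi\,\hat D(U_{IJ}\alpha)\,\mathcal T(\ket0\bra0)\,\hat D(U_{IJ}\alpha)^\dagger\big]\frac{d^{2m}\alpha}{\pi^m}=\kappa\Tr\big[\phi\,(\one\otimes\sigma^X)\big].
\]
Hence $\mathcal T(\Pi)\le\kappa\,\one\otimes\sigma^X$ for every projector $\Pi$ of finite rank.

Suppose first that $\rho$ has finite rank, and let $\Pi$ project onto its support. The marginal of $\mathcal T(\rho)$ on $X$ is $\sigma^X$. Monotonicity of the relative entropy $D$ and operator monotonicity of the logarithm give
\[
-H(\rho)=D(\rho\|\Pi)\ge D\big(\mathcal T(\rho)\|\mathcal T(\Pi)\big)\ge-H(\mathcal T(\rho))-\log\kappa+H(X),
\]
which is the claim.

For general $\rho$, write $\rho=(1-t)\rho'+t\rho''$, where $\rho'$ is a normalised spectral truncation of finite rank. By concavity, $H(\mathcal T(\rho))\ge(1-t)H(\mathcal T(\rho'))$. As the truncation is removed, $t\to0$ and $H(\rho')\to H(\rho)$. This proves the lemma.
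\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:four}]
Choose $x,y\in\F_p$ with $x^2+y^2=-1$. Let $\mathcal C\subset\F_p^4$ be spanned by $(1,0,x,y)$ and $(0,1,-y,x)$. This code is self-dual. So $\mathcal L=\mathcal C\otimes\F_p^{2K}$ is a Lagrangian subspace of the phase space $\F_p^4\otimes\F_p^{2K}$ of four copies. Let $\ket\Omega$ be the state, unique up to a phase, that is fixed by all the Weyl operators of $\mathcal L$.

The subspace $\mathcal L$ is a direct sum over the $K$ users, so $\ket\Omega$ is a product state across users. It is preserved by $\one\otimes S$, so $U_S^{\otimes4}\ket\Omega=e^{\mathrm i\theta}\ket\Omega$ for some $\theta$. The vectors $(0,0,u,v)$ form a complete set of coset representatives for $\mathcal L$. Therefore the states
\[
\ket u\ket v:=\big(\one\otimes\one\otimes W(u)\otimes W(v)\big)\ket\Omega
\]
form an orthonormal basis. It is a tensor product of bases of the $K$ users, and the factor of user $i$ is labelled by coordinates $i$ and $K+i$ of $u$ and $v$. Finally, $U_SW(v)=W(Sv)U_S$ gives $U_S^{\otimes4}\ket u\ket v=e^{\mathrm i\theta}\ket{Su}\ket{Sv}$.
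\end{proof}

\end{document}
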